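# A Short Finite Sample Analysis of Tensor Decomposition for Mixtures of Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the sample complexity theorem of Rui and Dahleh for learning mixtures of linear dynamical systems (MLDS). As printed, the theorem is false: it lets trajectory length replace the number of trajectories, which is impossible when estimating mixture weights. We repair its hypotheses and give a short, self-contained proof of the same error bounds, using the same empirical moments and an elementary decomposition routine. Given the labels, the moment errors are martingale averages, and truncating the impulse response causes no bias. The proof therefore needs no covering nets, truncated random variables, or decay condition on the truncation length. We also derive a corrected guarantee for the original routine, the tensor power method.

## 1. Introduction

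When many short time series come from a few unknown systems, pooling them can identify models that no single series determines. Rui and Dahleh (2024), cited below as [RD], study this problem for partially observed linear systems. They cut $N$ trajectories of length $T$ into windows of length $L$, form second and third moments, and apply whitening and tensor decomposition. Their main result, Proposition 4.1 of the arXiv version, bounds the errors in the Markov parameters and mixture weights once $NT$ and $L$ are large.

That statement cannot be proved as it stands. All windows of a trajectory share one label, so the data contain only $N$ draws from the mixing distribution. Proposition 4.4 below turns this into a counterexample for every estimator.

In this paper, we prove the error bounds of [RD] after adding a condition on $N$. We also correct a misprinted exponent, normalize the inputs, and take the accuracy $\varepsilon\le1$; the original proof itself assumes $\varepsilon\lesssim p_{\min}/K$. Three observations make the proof short.

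1. **Truncation causes no bias.** Given the past and the noise, the discarded tail is a constant shift of the output. Hermite moments ignore such shifts, so one martingale inequality controls both empirical moments.
2. **Shared labels only change the target.** Given the labels, the two expected moments are exactly those of a nearby weighted family of vectors.
3. **Whitening two modes is enough.** The Markov parameters then appear as joint eigenvalues of symmetric matrices, and Weyl's inequality suffices to recover them.

The third observation changes the decomposition routine. For the original power method we obtain the printed weight bound, but the Markov parameter bound acquires a term involving the largest eigenvalue of the second moment. The original argument also incurs this eigenvalue once a norm computation is corrected.

Section 2 sets up the model, Section 3 describes the estimator, and Section 4 states the results. The Appendix gives all proofs and compares our hypotheses with the printed ones.

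### 1.1. Related Work

The closest work is [RD], from which we take the model, moments, and whitening step. We know of no other proof of its bound, and our main theorem uses none of its lemmas.

**Mixtures of linear regression.** Tensor estimators for this model were developed by Chaganty and Liang (2013), Yi et al. (2016), and Zhong et al. (2016). The moment formulas are instances of Stein's identity (Janzamin et al., 2014). Our square-root comparison for whitening follows Hsu and Kakade (2013).

**Mixtures of linear dynamical systems.** Chen and Poor (2022) treat observed states, and Bakshi et al. (2023) prove polynomial learnability under partial observation. Rui and Dahleh (2025) instead cluster estimates from individual trajectories. Gong and Saxena (2026) combine the moments of [RD] with the simultaneous diagonalization method of Kuleshov et al. (2015) and report empirical gains.

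**Decomposition and concentration.** Diagonalizing tensor slices goes back to Jennrich; see Leurgans et al. (1993). Anandkumar et al. (2012) read mixture parameters from the eigenvalues of slices. Our routine is a variant of the randomized joint diagonalization of He and Kressner (2024), who also use repeated trials and selection by residuals. Identification by correlation with Hermite polynomials of white noise is classical (Lee and Schetzen, 1965). The martingale inequality is also known (see Pinelis, 1994; Rio, 2009), and we include its short proof.

## 2. Setup

### 2.1. Notation

We write $[N]=\{1,\dots,N\}$, $A'$ for the transpose, $A^\dagger$ for the pseudoinverse, and $\sigma_j(A)$ for the $j$th largest singular value. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices and tensors. The operator norm is $\|\cdot\|_{\rm op}$, and $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$. The symbol $\lesssim$ hides a universal constant.

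A variable $X$ is subgaussian with variance proxy $s^2$ if $\mathbb P(|X|\ge t)\le2e^{-t^2/(2s^2)}$ for all $t>0$. For a vector, we require this of its projection on every unit vector.

**Tensors.** Set $(a\otimes b\otimes c)(A,B,C)=A'a\otimes B'b\otimes C'c$ and extend linearly. A vector argument contracts the corresponding mode. We have
$$\|M(A,B,C)\|\le\|A\|_{\rm op}\|B\|_{\rm op}\|C\|_{\rm op}\|M\|.$$

**Standard facts.** We use the following textbook results (Vershynin, 2018, Chapters 2–4).

- *Moments.* Let $q\ge1$. A sum of independent centered subgaussian variables whose variance proxies total $s^2$ has $L^q$ norm $\lesssim s\sqrt q$. A standard Gaussian vector in $\mathbb R^D$ has $L^q$ norm $\lesssim\sqrt{D+q}$.
- *Chernoff's bound.* An average $f$ of $n$ independent Bernoulli$(p)$ variables satisfies $\mathbb P(|f/p-1|>\nu)\le2e^{-np\nu^2/3}$ for $0<\nu\le1$.
- *Weyl's inequality.* A symmetric perturbation $E$ moves each ordered eigenvalue of a symmetric matrix by at most $\|E\|_{\rm op}$.

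### 2.2. Model

**Mixture model.** There are $K\ge2$ impulse responses $g_k=(g_k(1),g_k(2),\dots)$ with entries in $\mathbb R^m$, and positive weights $p_k$ summing to one. Trajectory $i\in[N]$ has a hidden label $k_i$ with law $(p_k)$. We observe its inputs $u_{i,0},\dots,u_{i,T-1}$ and its outputs
$$
y_{i,t}=\sum_{j=1}^t\big\langle g_{k_i}(j),\,u_{i,t-j}+w^{(1)}_{i,t-j}\big\rangle+w^{(2)}_{i,t},\qquad t\in[T].\tag{2.1}
$$

**Objective.** Fix $1\le L\le T$ and put $d=Lm$. We estimate the weights $p_k$ and the vectors of Markov parameters
$$\beta_k=(g_k(1)',\dots,g_k(L)')'\in\mathbb R^d.$$

### 2.3. Assumptions

**Dynamics and distributions.** All labels, inputs, and noise terms are independent. The inputs are $\mathcal N(0,\sigma_u^2I_m)$, and the noise terms are centered and subgaussian with variance proxy $\sigma_w^2$. Dividing all signals by $\sigma_u$ leaves each $g_k$ unchanged, so we work in units where $\sigma_u=1$. Stability is used only through
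$$
\Gamma=1+\max_k\sum_{j\ge1}\|g_k(j)\|^2<\infty.
$$
We set $\sigma_y^2=(1+\sigma_w^2)\Gamma$.

**Mixture.** Let $p_{\min}=\min_kp_k$, $M_r=\sum_kp_k\beta_k^{\otimes r}$, and $\sigma_j=\sigma_j(M_2)$. We assume $\sigma_K>0$.

## 3. Method

For $t\in\mathcal J=\{L,2L,\dots,L\lfloor T/L\rfloor\}$, define the window
$$x_{i,t}=(u_{i,t-1}',\dots,u_{i,t-L}')'.$$
The windows are independent standard Gaussian vectors. We divide them into sets $\mathcal I_2,\mathcal I_3$ of sizes $n_2,n_3$ in one of two ways.

- The *trajectory split* of [RD] partitions $[N]$ into sets $\mathcal N_2,\mathcal N_3$ of sizes $N_2,N_3$, and takes $\mathcal I_r=\mathcal N_r\times\mathcal J$.
- The *time split*, for $T\ge2L$, puts the first $\lfloor|\mathcal J|/2\rfloor$ windows of every trajectory in $\mathcal I_2$ and the rest in $\mathcal I_3$. Here we set $N_2=N_3=N$.

In both cases $n_r\ge N_rT/(4L)$. With $e_j$ the standard basis vectors, the Hermite tensors are
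$$
H_2(x)=x^{\otimes2}-I,\qquad
H_3(x)=x^{\otimes3}-\sum_j(x\otimes e_j\otimes e_j+e_j\otimes x\otimes e_j+e_j\otimes e_j\otimes x).
$$

> **Algorithm 1: MLDS estimator**
>
> 1. For $r=2,3$, form $\widehat M_r=\frac1{r!\,n_r}\sum_{(i,t)\in\mathcal I_r}y_{i,t}^rH_r(x_{i,t})$.
> 2. Let $\Sigma$ be the diagonal matrix of the $K$ largest eigenvalues of $\widehat M_2$, and let $U$ hold corresponding orthonormal eigenvectors. Put $W=U\Sigma^{-1/2}$.
> 3. Apply Algorithm 2 to $Q=\widehat M_3(W,W,U)$, obtaining $\widehat\gamma_1,\dots,\widehat\gamma_K$.
> 4. Return $\widehat\beta_k=U\widehat\gamma_k$ and $\widehat p_k=\|\Sigma^{-1/2}\widehat\gamma_k\|^{-2}$.

If a step is undefined, the output is arbitrary.

The estimator of [RD] differs only in Step 3. It runs the robust tensor power method on $\widehat M_3(W,W,W)$, obtains pairs $(\widetilde\lambda_k,\widetilde v_k)$, and in our notation sets $\widehat\gamma_k=\widetilde\lambda_k\Sigma^{1/2}\widetilde v_k$. We follow the moment formula (3.3) of [RD], since its pseudocode has a misplaced bracket and an extra factor $1/6$.

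### 3.1. Decomposition with One Mode Unwhitened

With exact moments, $Q=\sum_kv_k\otimes v_k\otimes U'\beta_k$ for an orthonormal basis $(v_k)$. Each $v_k$ is then an eigenvector of every slice $Q(I,I,a)$, and $Q(v_k,v_k,I)=U'\beta_k$. This suggests the following polynomial-time routine, in which $\delta$ is the allowed failure probability.

> **Algorithm 2: Decomposition by random slices**
>
> 1. Draw $\lceil\log_2(4K/\delta)\rceil$ independent vectors $a\sim\mathcal N(0,I_K)$. For each, add an orthonormal eigenbasis of $Q(I,I,a)$ to a pool.
> 2. For each $v$ in the pool, compute $\gamma(v)=Q(v,v,I)$ and $\operatorname{res}(v)=\|Q(v,I,I)-v\otimes\gamma(v)\|$.
> 3. Repeat $K$ times: select a remaining $v$ of least residual, output $\gamma(v)$, and remove every $z$ with $|\langle v,z\rangle|>1/2$ from the pool.

## 4. Analysis

Theorem 4.1 is our corrected form of [RD, Proposition 4.1]. Its conclusion (4.3) is exactly the one printed there. Throughout, $C$ is a sufficiently large universal constant.

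**Theorem 4.1.** *Let $\varepsilon\in(0,1]$, $\delta\in(0,1)$, and $q=\ln(8/\delta)$. Run Algorithm 1 with either split. Suppose that*
$$
N_2T\ge C\,\frac{K^2L\,\sigma_y^4\,\Gamma}{\varepsilon^2\sigma_K^3}\,q^3(d+q)^2,\qquad
N_3T\ge C\,\frac{K^2L\,\sigma_y^6}{\varepsilon^2\sigma_K^3}\,q^4(K+q)^3,\tag{4.1}
$$
$$
\min(N_2,N_3)\ge C\,\frac{\ln(16K/\delta)}{\varepsilon^2}\left(\frac1{p_{\min}^2}+\frac{\Gamma p_{\min}^2}{\sigma_K}\right).\tag{4.2}
$$
*Then, with probability at least $1-\delta$, some permutation $\pi$ satisfies*
$$
\|\widehat\beta_{\pi(k)}-\beta_k\|\le\varepsilon\,\frac{\sigma_K^{1/2}}{p_{\min}^{3/2}},\qquad
|\widehat p_{\pi(k)}-p_k|<\varepsilon\,p_k^{3/2}\qquad\text{for all }k\in[K].\tag{4.3}
$$

The proof is in Section A.3. It conditions on the labels, bounds the two moment errors, and applies a recovery result for fixed moments. The same argument gives two corollaries.

**Corollary 4.2 (Original estimator).** *Assume the hypotheses of Theorem 4.1. In Step 3 use the robust tensor power method, with $\operatorname{poly}(K)\ln(4/\delta)$ restarts and at least $C(\ln K+\ln\ln\frac K{\varepsilon p_{\min}})$ iterations. Then the conclusion holds with the first bound of (4.3) replaced by*
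$$
\|\widehat\beta_{\pi(k)}-\beta_k\|\le\varepsilon\max\left\{\frac{\sigma_K^{1/2}}{p_{\min}^{3/2}},\ \frac{\sigma_1^{1/2}}K\right\}.
$$

**Corollary 4.3 (Time split).** *With the time split, the term $\Gamma p_{\min}^2/\sigma_K$ can be deleted from (4.2). Moreover, (4.1) and $N\ge C\ln(16K/\delta)/p_{\min}$ already imply that, with probability at least $1-\delta$, some permutation satisfies $\|\widehat\beta_{\pi(k)}-\beta_k\|\le\varepsilon\sigma_K^{1/2}$ for all $k$.*

The remaining term of (4.2) is necessary up to its logarithm, already for two components.

**Proposition 4.4.** *Let $K=2$, $m=1$, $L\ge2$, $g_1=(1,0,0,\dots)$, and $g_2=(0,1,0,\dots)$, and fix the noise laws. Let $0<p\le1/2$, $0<\varepsilon\le1/4$, and $\bar p=p-2\varepsilon p^{3/2}$. Suppose an estimator meets the weight bound in (4.3) with probability at least $3/4$ under both weight vectors $(p,1-p)$ and $(\bar p,1-\bar p)$. Then, whatever the value of $T$,*
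$$N\ge\frac1{16\varepsilon^2p^2}.$$
*Consequently [RD, Proposition 4.1] is false as printed.*

**Interpretation of results.** Take $N_2$ and $N_3$ proportional to $N$, and track only $N,T,L$. The error is then of order
$$
\frac{L^{3/2}}{\sqrt{NT}}+\frac1{\sqrt N}.
$$
The rate claimed in [RD] is $L^3/\sqrt{NT}+L\rho^{L/2}$, where $\rho$ is a decay rate for the impulse responses. The truncation term disappears and the power of $L$ improves, while the term $N^{-1/2}$ is unavoidable for the weights. For the Markov parameters, Corollary 4.3 recovers the intended tradeoff: once each component is adequately represented, only $NT$ matters.

## References

A. Anandkumar, D. Hsu, and S. M. Kakade. A method of moments for mixture models and hidden Markov models. *COLT*, 2012.

A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade, and M. Telgarsky. Tensor decompositions for learning latent variable models. *JMLR*, 15:2773–2832, 2014.

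A. Bakshi, A. Liu, A. Moitra, and M. Yau. Tensor decompositions meet control theory: learning general mixtures of linear dynamical systems. *ICML*, 2023.

A. T. Chaganty and P. Liang. Spectral experts for estimating mixtures of linear regressions. *ICML*, 2013.

Y. Chen and H. V. Poor. Learning mixtures of linear dynamical systems. *ICML*, 2022.

L. Gong and S. Saxena. Learning mixtures of linear dynamical systems via hybrid tensor-EM method. *ICLR*, 2026. arXiv:2510.06091.

H. He and D. Kressner. Randomized joint diagonalization of symmetric matrices. *SIAM J. Matrix Anal. Appl.*, 45, 2024. arXiv:2212.07248.

D. Hsu and S. M. Kakade. Learning mixtures of spherical Gaussians: moment methods and spectral decompositions. *ITCS*, 2013.

M. Janzamin, H. Sedghi, and A. Anandkumar. Score function features for discriminative learning: matrix and tensor framework. arXiv:1412.2863, 2014.

V. Kuleshov, A. T. Chaganty, and P. Liang. Tensor factorization via matrix factorization. *AISTATS*, 2015.

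Y. W. Lee and M. Schetzen. Measurement of the Wiener kernels of a non-linear system by cross-correlation. *Int. J. Control*, 2, 1965.

S. E. Leurgans, R. T. Ross, and R. B. Abel. A decomposition for three-way arrays. *SIAM J. Matrix Anal. Appl.*, 14, 1993.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22, 1994.

E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.*, 22, 2009.

[RD] M. Rui and M. A. Dahleh. Finite sample analysis of tensor decomposition for learning mixtures of linear systems. arXiv:2412.10615, 2024. Conference version: *L4DC*, PMLR 283:1313–1325, 2025.

M. Rui and M. A. Dahleh. Learning clusters of partially observed linear dynamical systems. arXiv:2507.17638, 2025.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

X. Yi, C. Caramanis, and S. Sanghavi. Solving a mixture of many random linear equations by tensor decomposition and alternating minimization. arXiv:1608.05749, 2016.

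K. Zhong, P. Jain, and I. S. Dhillon. Mixed linear regression with multiple components. *NeurIPS*, 2016.

## Appendix A

### A.1. Recovery from Approximate Moments

In this section $\widehat M_2$ and $\widehat M_3$ are fixed symmetric tensors. Let $\omega_k\in(0,2]$, and let $\theta_k\in\mathbb R^d$ satisfy $\|\theta_k\|\le b$, for $k\in[K]$. The weights $\omega_k$ need not sum to one. Put $P_r=\sum_k\omega_k\theta_k^{\otimes r}$ and
$$
\Delta_2=\|\widehat M_2-P_2\|,\qquad\Delta_3=\|(\widehat M_3-P_3)(U,U,U)\|.\tag{A.1}
$$
Suppose $\sigma,\tau>0$ satisfy
$$
\sigma\le\sigma_K(P_2),\qquad\frac{6b\Delta_2+2\Delta_3}\sigma\le\tau\le\frac{\sqrt\sigma}{720K}.\tag{A.2}
$$

**Proposition A.1.** *Under (A.2), with probability at least $1-\delta/4$, Steps 2–4 of Algorithm 1 return estimates that satisfy, after relabeling,*
$$
\|\widehat\beta_k-\theta_k\|\le19K\tau,\qquad|\widehat p_k^{-1/2}-\omega_k^{-1/2}|\le26K\tau/\sqrt\sigma\qquad\text{for all }k.
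$$

**Proof.** Put $\gamma_k=U'\theta_k$ and $\lambda_k=\omega_k^{-1/2}\ge1/\sqrt2$. For $j\ne k$, Lemma A.4 and its part (c) give
$$
\|\gamma_j-\gamma_k\|\ge\sqrt{\sigma/2}\,\|\Sigma^{-1/2}(\gamma_j-\gamma_k)\|
\ge\sqrt{\sigma/2}\left(\sqrt{\lambda_j^2+\lambda_k^2}-\frac\tau{\sqrt\sigma}\right)
\ge\frac{\sqrt\sigma}2\ge360K\tau.
$$
Together with part (b), this verifies the hypotheses of Lemma A.5. Hence, with the stated probability, $\|\widehat\gamma_k-\gamma_k\|\le18K\tau$ after relabeling. Part (a) now gives the first bound. Part (c) gives the second:
$$
\Big|\|\Sigma^{-1/2}\widehat\gamma_k\|-\lambda_k\Big|\le\sqrt{2/\sigma}\cdot18K\tau+\frac\tau{3\sqrt\sigma}\le\frac{26K\tau}{\sqrt\sigma}.\qquad\blacksquare
$$

### A.2. Comparison to Rui and Dahleh (2024)

This section is not used in the proof of Theorem 4.1. Write $\ell_2=\ln(9^d/\delta)$, $\ell_3=\ln(33^K/\delta)$, and
$$
X_2=\frac{\sigma_y^4\Gamma^3}{\varepsilon^2p_{\min}^2},\qquad X_3=\frac{\sigma_y^6}{\varepsilon^2p_{\min}^2\sigma_K^3}.
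$$
With $n_r=N_rT/L$ and $\|g_k(t)\|\le C_\rho\rho^t$, the printed hypotheses are
$$
n_2\gtrsim X_2\big(\sigma_K^5(\ell_2+\ln n_2)^4\ell_2+\delta\,9^{-d}X_2\big),\qquad
n_3\gtrsim X_3\big((\ell_3+\ln n_3)^6\ell_3+\delta\,33^{-K}X_3\big),\tag{A.3}
$$
$$
L\ln\frac1\rho\ge\ln\left(\frac{\sigma_y^4\Gamma C_\rho\rho}{\varepsilon^2p_{\min}^2\sigma_K^3(1-\rho)}
\Big[\Gamma^{3/2}(\ell_2+\ln N_2)^2+\sigma_y(\ell_3+\ln N_3)^3\Big]\right),\tag{A.4}
$$
and $\varepsilon\lesssim\sigma_y^3/(\sigma_K^{3/2}p_{\min})$. Our statement differs in the following ways.

1. **Number of trajectories.** We add (4.2). The reduction in [RD] treats the labels of different windows as independent.

2. **Exponent of $\sigma_K$.** The factor $\sigma_K^5$ in (A.3) should be $\sigma_K^{-5}$. Indeed, the proof of [RD, Theorem A.1] requires at least order $\sigma_y^4/\varepsilon_2^2$ samples, where $\varepsilon_2=\varepsilon\sigma_K^{5/2}/\|M_3\|_{\rm op}$. With this correction, (A.3) implies (4.1), because
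$$K\le1/p_{\min},\qquad\sigma_K\le\Gamma,\qquad d+q\le\ell_2,\qquad K+q\le\ell_3.$$

3. **Accuracy and units.** We assume $\varepsilon\le1$. This is narrower than the printed range, but wider than the range $\varepsilon\lesssim p_{\min}/K$ assumed in the decomposition step of that proof. For unnormalized inputs, our $\sigma_y$ is their $\sigma_y/\sigma_u$.

4. **Decomposition routine.** The factor $\sigma_K^{1/2}$ is obtained in [RD] from $\|W^\dagger\|_{\rm op}=\sigma_K^{1/2}$ for the exact whitening matrix. The correct value is $\sigma_1^{1/2}$, which changes that bound to $\varepsilon\sigma_1^{1/2}/p_{\min}^{3/2}$. Corollary 4.2 is at least this strong, and it gives the printed bound when $\sigma_1/\sigma_K\le K^2/p_{\min}^3$. For arbitrary conditioning, we prove the printed bound only with Algorithm 2.

5. **Dropped conditions.** We need neither (A.4) nor the terms of order $\varepsilon^{-4}$ and the factors $\ln n_r$ in (A.3).

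**Proof of Proposition 4.4.** We use Le Cam's two-point method. The function $h(x)=x-\varepsilon x^{3/2}$ increases on $[0,1]$. Under $(p,1-p)$, the weight bound therefore forces $\min_k\widehat p_k>h(p)$. Under $(\bar p,1-\bar p)$, it forces
$$\min_k\widehat p_k<\bar p+\varepsilon\bar p^{3/2}<h(p).$$
So the two data laws have total variation distance at least $1/2$.

Given the labels, the data have the same law under both mixtures. The two laws of the $N$ labels are therefore also at distance at least $1/2$. Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, together with $\mathrm{KL}\le\chi^2$ for one label, gives
$$
\frac12\le\sqrt{\frac N2\cdot\frac{(p-\bar p)^2}{p(1-p)}}\le2\varepsilon p\sqrt N.
$$
This is the lower bound.

To refute the printed statement, take $p=\rho=1/2$, $C_\rho=4$, $\delta=1/4$, and $N_2=N_3=1$. Fix $\varepsilon\le1/4$ small enough to meet the printed condition on $\varepsilon$ for both mixtures. The quantities $\sigma_y,\Gamma,\sigma_K,p_{\min}$ do not depend on $L\ge2$ or on $T$.

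The right side of (A.4) is $O(\ln L)$, so (A.4) holds for large $L$. With that $L$ fixed, the right sides of (A.3) are $O(\ln^6T)$, so (A.3) holds for large $T$. Both mixtures then meet every printed hypothesis with $N=2$, whereas the lower bound requires $N\ge4$. $\blacksquare$

### A.3. Proof of Theorem 4.1 and Its Corollaries

**Proof of Theorem 4.1.** Fix a small universal constant $c\le1/720$, and take $C$ large in terms of $c$.

*Labels.* Let $f_{r,k}$ be the fraction of windows in $\mathcal I_r$ with label $k$. It is an average of $N_r$ independent Bernoulli$(p_k)$ variables. Put
$$\nu_k=\sqrt{\frac{3\ln(16K/\delta)}{p_k\min(N_2,N_3)}}.$$
The two terms of (4.2) give, respectively,
$$
\nu_k\le c\varepsilon\sqrt{p_k},\qquad\nu_k\sqrt\Gamma\le c\varepsilon\,\sigma_K^{1/2}p_{\min}^{-3/2}.\tag{A.5}
$$
By Chernoff's bound, with probability at least $1-\delta/4$ we have $|f_{r,k}/p_k-1|\le\nu_k$ for all $r,k$. Condition on labels with this property, and define
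$$
\omega_k=\frac{f_{2,k}^3}{f_{3,k}^2},\qquad\theta_k=\frac{f_{3,k}}{f_{2,k}}\,\beta_k.
$$
These choices ensure that
$$P_r=\sum_k\omega_k\theta_k^{\otimes r}=\sum_kf_{r,k}\beta_k^{\otimes r}\qquad\text{for both }r=2\text{ and }r=3.$$
Since $\nu_k\le c$ and $\|\beta_k\|\le\sqrt\Gamma$, we have
$$
\omega_k\le2p_k,\qquad\|\theta_k-\beta_k\|\le3\nu_k\sqrt\Gamma,\qquad\tfrac12M_2\preceq P_2\preceq2M_2.
$$
We may therefore take $b=2\sqrt\Gamma$ and $\sigma=\sigma_K/2$ in Section A.1.

*Moments.* By Lemma A.3 and (4.1), with conditional probability at least $1-\delta/4$,
$$
\sqrt\Gamma\,\Delta_2+\Delta_3\lesssim\frac{\varepsilon\sigma_K^{3/2}}{K\sqrt C}.
$$
For large $C$, this gives (A.2) with $\tau=c\varepsilon\sqrt\sigma/K$.

*Recovery.* Apply Proposition A.1, which fails with probability at most $\delta/4$. After relabeling,
$$
\|\widehat\beta_k-\beta_k\|\le19c\varepsilon\sqrt\sigma+\|\theta_k-\beta_k\|\le22c\varepsilon\,\sigma_K^{1/2}p_{\min}^{-3/2}.\tag{A.6}
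$$
Also $\widehat p_k=\omega_k(1+s_k)^{-2}$, where $|s_k|\le26c\varepsilon\sqrt{\omega_k}\le37c\varepsilon\sqrt{p_k}$. Hence
$$
\frac{\widehat p_k}{p_k}=\Big(\frac{f_{2,k}}{p_k}\Big)^3\Big(\frac{f_{3,k}}{p_k}\Big)^{-2}(1+s_k)^{-2}.
$$
Each of the three bases is within $37c\varepsilon\sqrt{p_k}$ of $1$, so $|\widehat p_k/p_k-1|\lesssim c\varepsilon\sqrt{p_k}$. For small $c$, this and (A.6) give (4.3). The total failure probability is at most $3\delta/4$. $\blacksquare$

**Proof of Corollary 4.2.** This is the only place where we use the following result.

> *Anandkumar et al. (2014, Theorem 5.1).* There are universal constants $c_1,C_2>0$ with the following property. Suppose a symmetric tensor is within $\zeta$ in operator norm of $\sum_k\lambda_kv_k^{\otimes3}$, where $(v_k)$ is an orthonormal basis of $\mathbb R^K$ and $0<\zeta\le c_1\min_k\lambda_k/K$. Run the robust tensor power method with $\operatorname{poly}(K)\ln(4/\delta)$ restarts and at least $C_2(\ln K+\ln\ln(\max_k\lambda_k/\zeta))$ iterations. With probability at least $1-\delta/4$, it returns scalars $\widetilde\lambda_k$ and unit vectors $\widetilde v_k$ such that, after relabeling, $|\widetilde\lambda_k-\lambda_k|\le5\zeta$ and $\|\widetilde v_k-v_k\|\le8\zeta/\lambda_k$.

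Keep the first two steps of the preceding proof. By Lemma A.4(b) and (c), the tensor $\widehat M_3(W,W,W)=Q(I,I,\Sigma^{-1/2})$ is within
$$\zeta=2\tau/\sqrt\sigma=2c\varepsilon/K$$
of $\sum_k\lambda_kv_k^{\otimes3}$ in Frobenius norm, hence in operator norm. Since $1/\sqrt2\le\lambda_k\lesssim p_{\min}^{-1/2}$, the quoted result applies for small $c$. The weight bound follows as before from $|\widetilde\lambda_k-\lambda_k|\le5\zeta$.

Moreover, $\|\widetilde\lambda_k\widetilde v_k-\lambda_kv_k\|\le13\zeta$ and $\|\Sigma\|_{\rm op}\le2\sigma_1+\Delta_2\le3\sigma_1$. Lemma A.4(a) and (c) therefore give
$$
\|\widehat\beta_k-\theta_k\|\le14\zeta\sqrt{3\sigma_1}+\tau/3\lesssim c\varepsilon\sigma_1^{1/2}/K.
$$
Adding $\|\theta_k-\beta_k\|\le3c\varepsilon\sigma_K^{1/2}p_{\min}^{-3/2}$ completes the proof. $\blacksquare$

**Proof of Corollary 4.3.** With the time split, $f_{2,k}=f_{3,k}$, so $\theta_k=\beta_k$ and the second inequality of (A.5) is not needed. The first inequality of (A.6) then gives $\|\widehat\beta_k-\beta_k\|\le\varepsilon\sigma_K^{1/2}$. Its derivation used only (4.1) and $\nu_k\le c$, and the latter follows from $N\ge C\ln(16K/\delta)/p_{\min}$. $\blacksquare$

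### A.4. Lemmas for Estimating $M_2$ and $M_3$

**Lemma A.2.** *Let $q>2$, and let $Y_1,\dots,Y_n\in L^q$ be martingale differences in a Euclidean space. Then*
$$\Big\|\sum_jY_j\Big\|_{L^q}^2\le(q-1)\sum_j\|Y_j\|_{L^q}^2.$$

**Proof.** By induction, it suffices to show that
$$\|X+Y\|_{L^q}^2\le\|X\|_{L^q}^2+(q-1)\|Y\|_{L^q}^2\qquad\text{when }\mathbb E[Y\mid X]=0.$$
We may assume $\|X\|_{L^q}>0$. Let $\phi(s)=\mathbb E\|X+sY\|^q$ and $\psi=\phi^{2/q}$. Then $\phi'(0)=0$, and convexity gives $\phi\ge\phi(0)>0$. The Hessian of $\|x\|^q$ is at most $q(q-1)\|x\|^{q-2}I$. Concavity of $t^{2/q}$ and Hölder's inequality now give
$$
\psi''\le\tfrac2q\phi^{2/q-1}\phi''\le2(q-1)\phi^{2/q-1}\,\mathbb E\big[\|X+sY\|^{q-2}\|Y\|^2\big]\le2(q-1)\|Y\|_{L^q}^2.
$$
Since $\psi'(0)=0$, Taylor's formula on $[0,1]$ proves the claim. $\blacksquare$

**Lemma A.3.** *Condition on the labels. Let $f_{r,k}$ be the fraction of $\mathcal I_r$ with label $k$, and define $\Delta_r$ by (A.1) with $P_r=\sum_kf_{r,k}\beta_k^{\otimes r}$. Put $d_2=d$, $d_3=K$, and $q=\ln(8/\delta)$. With probability at least $1-\delta/4$,*
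$$
\Delta_r\lesssim\sigma_y^r\sqrt{\frac{q^{r+1}(d_r+q)^r}{n_r}}\qquad\text{for }r=2,3.
$$

**Proof.** Number the windows so that $\mathcal I_2$ comes first and the windows of each trajectory appear in time order. Both splits allow this. Let $k(j)$ be the label of window $j$, and let $\mathcal F_j$ be generated by all the noise terms and $x_1,\dots,x_j$. By (2.1),
$$y_j=\langle\beta_{k(j)},x_j\rangle+z_j,$$
where $z_j$ is $\mathcal F_{j-1}$-measurable and $x_j\sim\mathcal N(0,I_d)$ is independent of $\mathcal F_{j-1}$. The term $z_j$ contains both the noise and the entire tail of the impulse response.

The standard Gaussian density $\varphi$ satisfies $H_r\varphi=(-1)^r\nabla^r\varphi$. Also $\nabla_x^r(\langle\beta,x\rangle+z)^r=r!\,\beta^{\otimes r}$ for every $z$. Integrating by parts $r$ times therefore gives
$$
\mathbb E\big[y_j^rH_r(x_j)\mid\mathcal F_{j-1}\big]=r!\,\beta_{k(j)}^{\otimes r}.\tag{A.7}
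$$

Put $\xi_j=x_j$ on $\mathcal I_2$ and $\xi_j=U'x_j$ on $\mathcal I_3$. For $j\in\mathcal I_r$, let $Z_j=y_j^rH_r(\xi_j)/r!$. The matrix $U$ is $\mathcal F_{n_2}$-measurable and has orthonormal columns. Thus $\xi_j\sim\mathcal N(0,I_{d_r})$, and $H_3(x)(U,U,U)=H_3(U'x)$. By (A.7),
$$
\Delta_r=\Big\|\frac1{n_r}\sum_{j\in\mathcal I_r}\big(Z_j-\mathbb E[Z_j\mid\mathcal F_{j-1}]\big)\Big\|.
$$

It remains to bound one term. By (2.1), $y_j$ is a sum of independent centered subgaussian variables whose variance proxies total at most $\sigma_y^2$. The triangle inequality gives $\|H_r(\xi)\|\le(\|\xi\|+\sqrt{d_r})^r$ for $\xi\in\mathbb R^{d_r}$. By Cauchy–Schwarz and the moment bounds in Section 2.1,
$$
\|Z_j\|_{L^q}\le\|y_j\|_{L^{2rq}}^r\big(\|\xi_j\|_{L^{2rq}}+\sqrt{d_r}\big)^r\lesssim\sigma_y^r\,q^{r/2}(d_r+q)^{r/2}.
$$
Conditional centering at most doubles this norm. Lemma A.2 therefore gives the claimed bound for $\|\Delta_r\|_{L^q}$. By Markov's inequality, each $\Delta_r$ exceeds $e\|\Delta_r\|_{L^q}$ with probability at most $e^{-q}=\delta/8$. $\blacksquare$

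### A.5. Whitening Perturbation Bounds

**Lemma A.4.** *In the setting of Section A.1, assume (A.2). Put $\gamma_k=U'\theta_k$ and $\lambda_k=\omega_k^{-1/2}$. Then $\Delta_2\le\sigma/4$, $\Sigma\succeq(\sigma/2)I$, and there is an orthonormal basis $(v_k)$ of $\mathbb R^K$ such that:*

*(a) $\|\theta_k-U\gamma_k\|\le\tau/3$ for all $k$;*

*(b) $\|Q-Q_0\|\le\tau$, where $Q_0=\sum_kv_k\otimes v_k\otimes\gamma_k$;*

*(c) $\big(\sum_k\|\Sigma^{-1/2}\gamma_k-\lambda_kv_k\|^2\big)^{1/2}\le\tau/(3\sqrt\sigma)$.*

**Proof.** Let $B$ have columns $\theta_k/\lambda_k$, so that $P_2=BB'$. The least eigenvalue of $B'B$ is at least $\sigma$, and hence so is each diagonal entry. It follows that
$$1/\sqrt2\le\lambda_k\le b/\sqrt\sigma.$$
Put $\eta=2\Delta_2/\sigma$. By (A.2), $\eta b\le\tau/3$. Since $b\ge\sqrt{\sigma/2}$, we get $\eta\le1/2$, that is, $\Delta_2\le\sigma/4$.

By Weyl's inequality, $\Sigma\succeq(\sigma/2)I$, and the other eigenvalues of $\widehat M_2$ have magnitude at most $\Delta_2$. In particular, $U\Sigma U'$ is also the rank-$K$ singular value truncation used in [RD].

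(a) We have
$$\|(I-UU')P_2\|_{\rm op}\le\|(I-UU')\widehat M_2\|_{\rm op}+\Delta_2\le2\Delta_2.$$
Since $\theta_k=P_2P_2^\dagger\theta_k$, this gives $\|(I-UU')\theta_k\|\le2\Delta_2b/\sigma=\eta b\le\tau/3$.

For the other parts, take a polar decomposition $W'B=SV$, with $S\succeq0$ and $V$ orthogonal. Let $v_k$ be the columns of $V$. Then
$$\Sigma^{-1/2}\gamma_k=W'\theta_k=\lambda_kSv_k,\qquad S^2-I=W'(P_2-\widehat M_2)W.$$
Because $|s-1|\le|s^2-1|$ for $s\ge0$, we have $\|S-I\|\le\|S^2-I\|\le\eta$.

(b) Since $P_3(W,W,U)=Q_0(S,S,I)$,
$$
Q-Q_0=(\widehat M_3-P_3)(W,W,U)+Q_0(S-I,S,I)+Q_0(I,S-I,I).
$$
The first term has norm at most $2\Delta_3/\sigma$. Orthonormality gives
$$
\|Q_0(S-I,I,I)\|^2=\|Q_0(I,S-I,I)\|^2=\sum_k\|(S-I)v_k\|^2\|\gamma_k\|^2\le\eta^2b^2.
$$
The last two terms thus contribute at most $(\|S\|_{\rm op}+1)\eta b\le6b\Delta_2/\sigma$. Now apply (A.2).

(c) The left side is at most $\|S-I\|\max_k\lambda_k\le\eta b/\sqrt\sigma\le\tau/(3\sqrt\sigma)$. $\blacksquare$

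### A.6. Tensor Decomposition Lemma

**Lemma A.5.** *Let $\tau>0$ and $Q_0=\sum_kv_k\otimes v_k\otimes\gamma_k$, where $(v_k)$ is an orthonormal basis of $\mathbb R^K$ and the vectors $\gamma_k\in\mathbb R^K$ satisfy $\|\gamma_j-\gamma_k\|\ge360K\tau$ for $j\ne k$. Let $Q=Q_0+E$ be symmetric in its first two modes, with $\|E\|\le\tau$. With probability at least $1-\delta/4$, the output of Algorithm 2 satisfies $\|\widehat\gamma_k-\gamma_k\|\le18K\tau$ for all $k$, after relabeling.*

**Proof.** For a unit vector $v$, put $\Phi(v,\gamma)=\|Q_0(v,I,I)-v\otimes\gamma\|$. Expanding $v$ in the basis $(v_j)$ gives
$$
\Phi(v,\gamma)^2=\sum_j\langle v,v_j\rangle^2\,\|\gamma_j-\gamma\|^2.\tag{A.8}
$$
The vector $\gamma(v)$ minimizes $\|Q(v,I,I)-v\otimes\gamma\|$ over $\gamma$. Hence, for every $\gamma$,
$$
\Phi(v,\gamma(v))-\tau\le\operatorname{res}(v)\le\Phi(v,\gamma)+\tau.\tag{A.9}
$$

*Step 1: a small value of $\Phi$ identifies a component.* Say that $v$ has *type $k$* if $\langle v,v_k\rangle^2\ge0.99$. Two unit vectors of the same type have inner product at least $0.98$ in absolute value. For different types, the absolute value is at most $0.2$.

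Suppose $\Phi(v,\gamma)\le18K\tau$, and let $\gamma_k$ be nearest to $\gamma$. Since (A.8) is a weighted average, $\|\gamma_k-\gamma\|\le18K\tau$. For $j\ne k$, we have $\|\gamma_j-\gamma\|\ge\frac12\|\gamma_j-\gamma_k\|\ge180K\tau$. So (A.8) gives $1-\langle v,v_k\rangle^2\le0.01$, and $v$ has type $k$.

*Step 2: every component has a good candidate.* Fix $k$. With probability at least $1/2$, one draw of $a$ satisfies
$$
\|E(I,I,a)\|\le2\tau,\qquad|\langle\gamma_j-\gamma_k,a\rangle|\ge\frac{\|\gamma_j-\gamma_k\|}{4K}\quad\text{for all }j.
$$
Indeed, $\mathbb E\|E(I,I,a)\|^2=\|E\|^2$, so the first condition fails with probability at most $1/4$. Each of the others fails with probability at most $1/(4K)$, since the standard normal density is below $1/2$.

The eigenvalues of $Q_0(I,I,a)$ are the numbers $\langle\gamma_j,a\rangle$. For such a draw, Weyl's inequality shows that the pool contains an eigenvector $v$ of $Q(I,I,a)$ whose eigenvalue is within $2\tau$ of $\langle\gamma_k,a\rangle$. Therefore
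$$
\sum_j\langle v,v_j\rangle^2\langle\gamma_j-\gamma_k,a\rangle^2=\|Q_0(I,I,a)v-\langle\gamma_k,a\rangle v\|^2\le(4\tau)^2.
$$
By (A.8), $\Phi(v,\gamma_k)\le16K\tau$. Thus $v$ has type $k$ by Step 1, and $\operatorname{res}(v)\le17K\tau$ by (A.9). With $\lceil\log_2(4K/\delta)\rceil$ draws, the pool contains such a candidate for every $k$, except with probability at most $\delta/4$.

*Step 3: each type is selected once.* Assume all these candidates exist. Suppose that fewer than $K$ selections have been made and that they have distinct types. By the inner product bounds in Step 1, they have removed every vector of those types and no vector of another type.

A candidate from Step 2 therefore remains, so the next selection $v$ has $\operatorname{res}(v)\le17K\tau$. By (A.9), $\Phi(v,\gamma(v))\le18K\tau$. By Step 1, $v$ has some type $k$, necessarily a new one, and $\|\gamma(v)-\gamma_k\|\le18K\tau$. Induction completes the proof. $\blacksquare$
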